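\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathrm E}
\newcommand{\ii}{\mathrm i}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\sg}[1]{^{\langle #1\rangle}}
\allowdisplaybreaks

\title{Recovering the noise of a bidimensional $\alpha$-stable AR(1) model\\ from its cross-dependence measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the cross-codifference ($0<\alpha<2$) or the cross-covariation ($1<\alpha<2$) of a causal AR(1) model with symmetric $\alpha$-stable noise determines the spectral measure of the noise, when $\alpha$ and the coefficient matrix are given. If the model is bidimensional and has non-real eigenvalues $\rho e^{\pm\ii\theta}$ with $\theta/\pi$ irrational, then either function determines every spectral measure, and hence the law of the process. For every other coefficient matrix, in any dimension $d\ge2$, an infinite-dimensional family of spectral measures shares all auto- and cross-dependence functions of both kinds. In the first case we also find how accurately the exact values at lags $|h|\le H$ determine a spectral measure of mass at most one. For almost every $\theta$, the worst-case error in the bounded Lipschitz norm has exact order $H^{-1/(1+\alpha)}$ for the cross-codifference and equals $H^{-1+o(1)}$ for the cross-covariation.
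\end{abstract}

\noindent\emph{Mathematics Subject Classification:} Primary 62M10; Secondary 60G52, 44A12.

\section{Introduction}

Autoregressive models with $\alpha$-stable noise are a standard description of multivariate data with large fluctuations, for example in finance \cite{MR,ST}. For $\alpha<2$ they have no covariance, and their dependence is usually summarized by the codifference or the covariation \cite{ST}. Moreover, the law of the noise is no longer given by a matrix. It is given by the spectral measure, which can be any finite symmetric measure on the unit sphere.

The behavior of these dependence measures at large lags was studied for one-dimensional ARMA models in \cite{KT,Now}. Cross-dependence functions for the bidimensional AR(1) model were introduced in \cite{GSTW,GTW}. The closest work to ours is that of Grzesiek and Wy{\l}oma\'nska \cite{GW}, who found their leading terms for real eigenvalues and $1<\alpha<2$. When the leading coefficients are nonzero, the ratio of the cross-codifference to the cross-covariation tends to $\alpha$ in one direction of time and to $0$ in the other. Both measures have also been used to estimate autoregressive coefficients \cite{Gal,Giri,GTW}. The law of the noise is treated by other means: in \cite{GTW} it is fitted to the residuals, and general spectral measures are estimated from the characteristic function in many directions \cite{NPM,PS}.

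In this paper we ask how much the cross-dependence functions themselves say about the noise. We have not found this question in the literature. The leading terms in \cite{GW} involve only a few integrals of the spectral measure. Nevertheless, we show that one cross-dependence function can determine the whole measure. This holds for all spectral measures exactly when the model is bidimensional and its coefficient matrix is similar to a multiple of an irrational rotation (Theorem~\ref{th:crit}). For these matrices we give upper and lower bounds, matching up to a constant factor in $H$, on the uncertainty left by $H$ lags (Theorem~\ref{th:rate}). The bounds separate the two measures. For almost every rotation angle, worst-case accuracy $\varepsilon$ requires about $\varepsilon^{-1-\alpha}$ lags of the cross-codifference, but only $\varepsilon^{-1+o(1)}$ lags of the cross-covariation. All results concern exact values of the functions, not their estimates from a sample.

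We use several known ideas. The inversion of the $\alpha$-cosine transform is classical \cite{HS,OPR}, and stability estimates of the kind in Lemma~\ref{le:T}, proved by smoothing, are familiar in convex geometry \cite{BLi,HuS}. The special role of irrational plane rotations goes back to Herzog's theorem on supercyclic operators \cite{Her}, of which Lemma~\ref{le:cone} is a variant. The new difficulty is that the codifference at lag $h$ mixes one value of the transform with a term that is sensitive to mass at distance about $\rho^h$ from a coordinate axis. This term causes the slower rate.

Section~\ref{s:model} describes the model, and Section~\ref{s:meas} expresses its dependence measures through one homogeneous function. Section~\ref{s:main} contains the results, Section~\ref{s:ex} gives examples and Section~\ref{s:con} concludes. The longer proofs are in the appendices.

\section{The AR(1) model with $\alpha$-stable noise}\label{s:model}

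Let $d\ge2$ and $0<\alpha<2$. Let $S_d$ be the unit sphere of $\R^d$ and $e_1,\dots,e_d$ the standard basis. Measures on $S_d$ are always finite and symmetric. The \emph{$\alpha$-cosine transform} of a signed measure $\gamma$ is
\[
T\gamma(u)=\int_{S_d}|\langle u,s\rangle|^\alpha\,\gamma(ds),\qquad u\in\R^d .
\]
A vector $\mathbf Z$ is symmetric $\alpha$-stable if $\E e^{\ii\langle u,\mathbf Z\rangle}=e^{-T\Gamma(u)}$ for a nonnegative measure $\Gamma$. This \emph{spectral measure} is unique \cite{ST}. We write $\|\gamma\|$ for the total variation norm and
\[
\|\gamma\|_{\BL}=\sup\Big\{\int f\,d\gamma:\ |f|\le1,\ \operatorname{Lip}f\le1\Big\}
\]
for the bounded Lipschitz norm, which metrizes weak convergence of spectral measures.

\begin{definition}
Let $\Theta$ be a real $d\times d$ matrix with spectral radius less than $1$, and let $\mathbf Z(t)$, $t\in\Z$, be independent symmetric $\alpha$-stable vectors with spectral measure $\Gamma$. The \emph{AR(1) model} is the stationary solution $\mathbf X(t)=\sum_{j\ge0}\Theta^j\mathbf Z(t-j)$ of
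\[
\mathbf X(t)=\Theta\mathbf X(t-1)+\mathbf Z(t).
\]
\end{definition}

For fixed $\alpha$ and $\Theta$, the measure $\Gamma$ and the law of the process determine each other.

\begin{definition}
We call $\Theta$ an \emph{irrational spiral} if $d=2$ and its eigenvalues are $\rho e^{\pm\ii\theta}$, where $0<\rho<1$, $0<\theta<\pi$ and $\theta/\pi$ is irrational. In this case $q(x)$ denotes the largest denominator, not exceeding $x$, of a continued fraction convergent of $\theta/\pi$.
\end{definition}

Note that $q(x)\to\infty$ as $x\to\infty$. Recall also that if $p/q$ is a convergent and $q^+$ is the next denominator, then $|\theta/\pi-p/q|<1/(qq^+)$, see \cite{Khi}.

For a matrix $M$, let $M_\#\gamma$ be the image of $|Ms|^\alpha\gamma(ds)$ under $s\mapsto Ms/|Ms|$. Then $T(M_\#\gamma)(u)=T\gamma(M^\top u)$. The relations
\begin{equation}\label{eq:mu}
\mu=\sum_{j\ge0}(\Theta^j)_\#\gamma,\qquad \gamma=\mu-\Theta_\#\mu
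\end{equation}
define mutually inverse linear maps of signed measures, both bounded in total variation. For an irrational spiral, the matrices $\rho^{-j}\Theta^j$ and their inverses are bounded. Hence $\|(\Theta^j)_\#\gamma\|_{\BL}\le C\rho^{\alpha j}\|\gamma\|_{\BL}$, and
\begin{equation}\label{eq:equiv}
\|\mu\|\asymp\|\gamma\|,\qquad \|\mu\|_{\BL}\asymp\|\gamma\|_{\BL}.
\end{equation}
Here and below, positive constants $c,C$, implied constants and the meaning of ``large $H$'' depend only on $\alpha$ and $\Theta$.

The spectral measure of $\mathbf X(t)$ is $\Lambda=\sum_j(\Theta^j)_\#\Gamma$. We put
\[
A=\Theta^\top,\qquad N=T\Lambda,\qquad\text{so that}\qquad T\Gamma(u)=N(u)-N(Au).
\]

\section{Measures of dependence for the model}\label{s:meas}

Write $a\sg p=|a|^p\operatorname{sign}a$.

\begin{definition}[\cite{ST}]
Let $(U,V)$ be symmetric $\alpha$-stable with spectral measure $\nu$, and let $\Psi(x,y)=-\log\E e^{\ii(xU+yV)}$. The \emph{codifference} and, for $\alpha>1$, the \emph{covariation} are
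\[
\CD(U,V)=\Psi(1,0)+\Psi(0,1)-\Psi(1,-1),\qquad
\CV(U,V)=\int s_1s_2\sg{\alpha-1}\nu(ds)=\frac1\alpha\,\partial_x\Psi(0,1).
\]
\end{definition}

Every statement about the covariation assumes $\alpha>1$. The \emph{codifference functions} of the model are $h\mapsto\CD(X_i(t),X_k(t+h))$, $h\in\Z$, for all $1\le i,k\le d$. For $d=2$, the one with $(i,k)=(1,2)$ is the \emph{cross-codifference}. The covariation functions and the cross-covariation are defined in the same way.

\begin{lemma}\label{le:form}
Let $h\ge0$ and $w=A^he_i$. Then
\begin{align}
\CD(X_i(t+h),X_k(t))=\CD(X_k(t),X_i(t+h))&=N(w)+N(e_k)-N(e_k-w),\label{eq:cd}\\
\alpha\,\CV(X_i(t+h),X_k(t))&=\langle\nabla N(e_k),w\rangle,\label{eq:cv1}\\
\alpha\,\CV(X_k(t),X_i(t+h))&=\partial_kN(w).\label{eq:cv2}
\end{align}
\end{lemma}

\begin{proof}
We have $X_i(t+h)=\langle w,\mathbf X(t)\rangle+Y$, where $Y$ is symmetric $\alpha$-stable and independent of $\mathbf X(t)$. So the pair $(X_i(t+h),X_k(t))$ has $\Psi(x,y)=N(xw+ye_k)+a|x|^\alpha$ for some $a\ge0$. The last term contributes to none of the three expressions.
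\end{proof}

\section{Recovery of the spectral measure from the dependence measures}\label{s:main}

We compare two models with the same $\alpha$ and $\Theta$ and with spectral measures $\Gamma,\Gamma'$. Put $\gamma=\Gamma-\Gamma'$, define $\mu$ by Eq.~\eqref{eq:mu}, and let $D=T\mu$. The differences between the dependence functions of the two models are given by Eqs.~\eqref{eq:cd}--\eqref{eq:cv2} with $D$ in place of $N$. We state five lemmas and then deduce the theorems. In the first four, $d=2$.

A \emph{direction} is a line through the origin. In the plane we identify it with its angle $x\in\T=\R/\pi\Z$. An even $\alpha$-homogeneous function $F$ is identified with $F(x)=F(\cos x,\sin x)$, and the symbols $F'$ and $\|F\|_1$ refer to this function on $\T$. Fix a smooth $b:\R\to[0,1]$ with $b(0)=1$ and support in $(-1,1)$. For an arc $J=(x_0-\delta,x_0+\delta)$ of radius $\delta\le1$, let $b_J$ be the even $\alpha$-homogeneous function equal to $b((x-x_0)/\delta)$ on $J$ and to $0$ elsewhere.

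\begin{lemma}\label{le:T}
Let $\mu$ be a signed measure on $S_2$, let $D=T\mu$, and let $J$ be an arc of radius $\delta\in(0,1]$.
\begin{enumerate}[a)]
\item $\|D'\|_1\le C(\delta^{-1}\|D\|_1+\delta^\alpha\|\mu\|)$.
\item $\|\mu\|_{\BL}\le C(\delta\|\mu\|+\delta^{-\alpha}\|D\|_1)$. If $\alpha>1$, then also $\|\mu\|_{\BL}\le C\delta\|\mu\|+C\delta^{1-\alpha}(\|D\|_1+\|D'\|_1)$.
\item $b_J=T\nu$ for a signed measure $\nu$ with $\|\nu\|\le C\delta^{-\alpha}$.
\item If $D=\delta^\alpha b_J$ on $J$, then $\|\mu\|_{\BL}\ge c\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

The next lemma expands the codifference with a remainder that is summable over the lags, uniformly in the measure. Let $V_i$ be the linear span of the functions $|u_i|^\alpha$ and $u_i\sg\alpha$. Evaluation at $\pm e_1,\pm e_2$ shows that the sum $V_1\oplus V_2$ is direct. We fix a norm on this four-dimensional space.

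\begin{lemma}\label{le:exp}
Let $\Theta$ be an irrational spiral, $\mu$ a signed measure, $D=T\mu$, $\{i,k\}=\{1,2\}$ and $w_h=A^he_i$. Put
\[
L_i(u)=\begin{cases}0,&\alpha<1,\\ D(e_k)\,u_k,&\alpha=1,\\ \langle\nabla D(e_k),u\rangle,&\alpha>1.\end{cases}
\]
There are $f_h\in V_i$ and numbers $\varepsilon_h$, $h\ge0$, such that
\[
D(e_k)-D(e_k-w_h)=L_i(w_h)-f_h(w_h)+\rho^{\alpha h}\varepsilon_h,\qquad
\sum_{h\ge0}\big(|\varepsilon_h|+\|f_{h+1}-f_h\|\big)\le C\|\mu\|.
\]
For $\alpha\ne1$ one can take $f_h(u)=\mu\{s:|s_k|\le\rho^h\}\,|u_i|^\alpha$.
\end{lemma}

\begin{lemma}\label{le:up}
Let $\Theta$ be an irrational spiral, let $\Gamma,\Gamma'$ have mass at most $1$, and let $H$ be large.
\begin{enumerate}[a)]
\item If, for some integer $n\ge0$, the cross-codifferences agree for $n\le|h|\le n+H$, then
\[
\|D\|_1\le C\big(H^{-1}+q(H/4)^{-1-\alpha}\big).
\]
\item If the cross-covariations agree for $|h|\le H$, then $\|D\|_1+\|D'\|_1\le Cq(H)^{-\alpha}$.
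\end{enumerate}
\end{lemma}

\begin{proof}
Lemmas~\ref{le:exp} and~\ref{le:up} are proved in Appendix B.
\end{proof}

\begin{lemma}\label{le:low}
Let $\Theta$ be an irrational spiral and let $H$ be large. Each of the following holds for some pair of spectral measures $\Gamma,\Gamma'$ of mass at most $1$.
\begin{enumerate}[a)]
\item All codifference and covariation functions agree for $|h|\le H$, and $\|\Gamma-\Gamma'\|_{\BL}\ge c/q(8H)$.
\item All codifference functions agree for $|h|\le H$, and $\|\Gamma-\Gamma'\|_{\BL}\ge cH^{-1/(1+\alpha)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:cone}
Let $d\ge2$ and suppose that $\Theta$ is not an irrational spiral. Then some nonempty open symmetric cone in $\R^d\setminus\{0\}$ contains none of the vectors $e_k$, $A^he_i$, $e_k-A^he_i$, where $h\ge0$ and $1\le i,k\le d$.
\end{lemma}

\begin{proof}
Lemmas~\ref{le:low} and~\ref{le:cone} are proved in Appendix C.
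\end{proof}

Let $R_H^{\CD}$ be the supremum of $\|\Gamma-\Gamma'\|_{\BL}$ over all pairs of spectral measures of mass at most $1$ whose cross-codifferences agree for $|h|\le H$. Define $R_H^{\CV}$ in the same way for the cross-covariation. Up to a factor of $2$, these are the smallest worst-case errors of any rule that reconstructs $\Gamma$ from the given lags.

\begin{theorem}\label{th:rate}
Let $\Theta$ be an irrational spiral and let $H$ be large.
\begin{enumerate}[a)]
\item For $0<\alpha<2$,
\[
c\Big(H^{-\frac1{1+\alpha}}+\frac1{q(8H)}\Big)\le R_H^{\CD}\le C\Big(H^{-\frac1{1+\alpha}}+\frac1{q(H/4)}\Big).
\]
\item For $1<\alpha<2$,
\[
\frac c{q(8H)}\le R_H^{\CV}\le\frac C{q(H)}.
\]
\end{enumerate}
The lower bounds remain valid if the auto-codifferences, respectively the auto-covariations, must also agree for $|h|\le H$. We have $R_H^{\CD}\asymp H^{-1/(1+\alpha)}$ if and only if the denominators $q_n$ of the convergents of $\theta/\pi$ satisfy $q_{n+1}=O(q_n^{1+\alpha})$. For almost every $\theta$,
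\[
R_H^{\CD}\asymp H^{-1/(1+\alpha)}\qquad\text{and}\qquad R_H^{\CV}=H^{-1+o(1)}.
\]
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{le:low}. For the upper bounds, insert Lemma~\ref{le:up} into Lemma~\ref{le:T}b) and use Eq.~\eqref{eq:equiv}. Take $\delta=H^{-1/(1+\alpha)}+1/q(H/4)$ in a) and $\delta=1/q(H)$ in b).

By a), $R_H^{\CD}\asymp H^{-1/(1+\alpha)}$ if and only if $q(x)\ge cx^{1/(1+\alpha)}$ for all large $x$. Since $q(x)=q_n$ on $[q_n,q_{n+1})$, this is the stated condition. Finally, for almost every $\theta$ we have $q_{n+1}=q_n^{1+o(1)}$, see \cite{Khi}, and hence $q(x)=x^{1-o(1)}$.
\end{proof}

\begin{theorem}\label{th:crit}
Fix $d\ge2$, $\alpha\in(0,2)$ and a matrix $\Theta$ with spectral radius less than $1$.
\begin{enumerate}[a)]
\item If $\Theta$ is an irrational spiral, then for every $n\ge0$ the cross-codifference at the lags $|h|\ge n$ determines $\Gamma$. If $\alpha>1$, the cross-covariation function also determines $\Gamma$.
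\item If $\Theta$ is not an irrational spiral, in particular if $d\ge3$, then there are distinct spectral measures $\Gamma_\tau$, $\tau\in[-1,1]^{\mathbb N}$, that have the same codifference functions and, if $\alpha>1$, the same covariation functions. They can be chosen in any total variation neighborhood of any given spectral measure.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Multiply $\Gamma$ and $\Gamma'$ by a common constant so that their masses are at most $1$, and let $H\to\infty$ in Lemma~\ref{le:up}. This gives $D=0$, so $\mu=0$ and $\Gamma=\Gamma'$.

b) Choose nonzero even $\alpha$-homogeneous functions $D_1,D_2,\dots$ whose restrictions to $S_d$ are smooth and have disjoint supports inside the cone of Lemma~\ref{le:cone}. For $0<\alpha<2$, the transform $T$ is a bijection of the space of smooth even functions on $S_d$, see \cite{OPR}. Thus $D_j=T\mu_j$ for signed measures $\mu_j$. Put $\gamma_j=\mu_j-\Theta_\#\mu_j$, and rescale the $D_j$ so that $\sum_j\|\gamma_j\|$ is as small as we wish. For a given spectral measure $\Gamma$, let
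\[
\Gamma_\tau=\Gamma+\sum_j\big(|\gamma_j|+\tau_j\gamma_j\big)\ge0 .
\]
The corresponding functions $N_\tau=N_0+\sum_j\tau_jD_j$ are distinct. Each $D_j$ vanishes at all vectors listed in Lemma~\ref{le:cone}, and so does $\nabla D_j$ when $\alpha>1$. The expressions \eqref{eq:cd}--\eqref{eq:cv2} are linear in the spectral measure and continuous in total variation. Therefore they do not depend on $\tau$.
\end{proof}

\begin{remark}\label{re:inv}
For an irrational spiral and $\alpha>1$ the recovery is explicit. It uses the correction to the proportionality $\CD\sim\alpha\CV$ studied in \cite{GW}. Let $\{i,k\}=\{1,2\}$ and $F_i(u)=N(u)-\Lambda\{\pm e_i\}|u_i|^\alpha$. Lemma~\ref{le:exp} with $\mu=\Lambda$ gives
\begin{equation}\label{eq:corr}
\CD(X_i(t+h),X_k(t))-\alpha\,\CV(X_i(t+h),X_k(t))=F_i(A^he_i)+o(\rho^{\alpha h}).
\end{equation}
The directions of $A^he_i$ are dense, so this determines the continuous homogeneous functions $F_1,F_2$. Then $N(u)=F_1(u)+(F_2(e_1)-F_1(e_1))|u_1|^\alpha$, and $T\Gamma=N-N\circ A$ is inverted by Eq.~\eqref{eq:inv} below, read in the sense of distributions.
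\end{remark}

\begin{remark}
Within the class of models with $1<\alpha<2$, $\Gamma\ne0$ and $\Theta$ an irrational spiral, the cross-codifference determines $\Gamma$ even if $\alpha$ and $\Theta$ are not given. Indeed, identify $\R^2$ linearly with $\C$ so that $e_1=1$ and $A$ is multiplication by $\lambda=\rho e^{\ii\theta}$. Let $z$ correspond to $e_2$, and let $F$ correspond to $F_1$. By Eqs.~\eqref{eq:cv1} and \eqref{eq:corr},
\[
\CD(X_1(t+h),X_2(t))=dF_z(\lambda^h)+F(\lambda^h)+o(\rho^{\alpha h}).
\]
The measure $\Lambda$ has full support, so $F$ is strictly convex and positive away from $0$, and $dF_z\neq0$. The leading term determines $\lambda$ and the linear form $dF_z$. What remains has exact order $\rho^{\alpha h}$, and so determines $\alpha$ and then $F$. By strict convexity, $F$ and $dF_z$ determine $z$. The pair $(\lambda,z)$ gives $\Theta$, and Theorem~\ref{th:crit}a) applies.
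\end{remark}

\section{Examples}\label{s:ex}

Consider the matrices
\[
\Theta_1=\begin{bmatrix}0.5&0.1\\-0.1&0.7\end{bmatrix}
\qquad\text{and}\qquad
\Theta_2=\begin{bmatrix}0.5&0.2\\-0.1&0.7\end{bmatrix}.
\]
The first is taken from \cite{GW} and has the double eigenvalue $0.6$. By Theorem~\ref{th:crit}b), there are different noise laws for which all of its codifference and covariation functions coincide. The second has the eigenvalues $0.6\pm0.1\ii$, and
\[
2+2\cos2\theta=\frac{(\operatorname{tr}\Theta_2)^2}{\det\Theta_2}=\frac{144}{37}.
\]
If $\theta/\pi$ were rational, this number would be an algebraic integer. So $\Theta_2$ is an irrational spiral, and its cross-codifference determines every noise law. In the same way, a $2\times2$ matrix with rational entries and $0<\det\Theta<1$ is an irrational spiral exactly when $(\operatorname{tr}\Theta)^2/\det\Theta\in(0,4)\setminus\{1,2,3\}$.

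Now let $\Theta$ be $\rho$ times the rotation by $\theta=\pi(\sqrt5-1)/2$. The denominators $q_n$ are Fibonacci numbers, so $q(x)\asymp x$. By Theorem~\ref{th:rate}, for $\alpha=1.2$, $1.5$ and $1.8$, the number of lags of the cross-codifference needed for worst-case accuracy $\varepsilon$ has order $\varepsilon^{-2.2}$, $\varepsilon^{-2.5}$ and $\varepsilon^{-2.8}$, respectively. For the cross-covariation it has order $\varepsilon^{-1}$ in all three cases.

\section{Conclusions}\label{s:con}

Among causal AR(1) models with symmetric $\alpha$-stable noise in dimension at least two, the codifference functions determine every noise law exactly when the coefficient matrix is an irrational spiral. The same is true of the covariation functions for $\alpha>1$. In that case one cross-dependence function is enough. With finitely many lags the two measures differ: for almost every angle the covariation has the smaller worst-case error, by a power of $H$. Since both functions decay geometrically, these results on exact values do not by themselves give an estimator. The effect of sampling error is a separate question.

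\appendix
\section*{Appendix A: Proof of Lemma~\ref{le:T}}

We regard symmetric measures as measures on $\T$. This preserves the total variation norm and changes the bounded Lipschitz norm by at most a constant factor. Then $T\mu=\kappa_\alpha*\mu$, where $\kappa_p(x)=|\cos x|^p$.

Let $\hat\kappa_p(j)=\int_\T\kappa_p(x)e^{-2\ii jx}dx$. Integrating the derivative of $\cos^{p+1}x\,e^{-\ii(2j+1)x}$ over $[-\pi/2,\pi/2]$ gives
\[
(p+2j+2)\,\hat\kappa_p(j+1)=(p-2j)\,\hat\kappa_p(j).
\]
Put $\beta=2-\alpha$. By this recurrence, $(4j^2-\alpha^2)(4j^2-\beta^2)\hat\kappa_\alpha(j)\hat\kappa_\beta(j)$ is a positive number independent of $j$. Hence, for smooth $f$,
\begin{equation}\label{eq:inv}
T^{-1}f=c_\alpha P(\kappa_\beta*f),\qquad P=(\partial^2+\alpha^2)(\partial^2+\beta^2).
\end{equation}

For $p\in\{\alpha,\beta\}$ write $\kappa_p=\kappa_p^0+\kappa_p^1$, where $\kappa_p^0$ is $\kappa_p$ times a smooth cutoff at scale $\delta$ around $\pi/2$. Since $|\kappa_p^{(n)}(x)|\le C|\cos x|^{p-n}$ for $n\le4$, we have
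\begin{equation}\label{eq:split}
\|\kappa_p^0\|_1\le C\delta^{1+p},\qquad\|(\kappa_p^0)'\|_1\le C\delta^p,\qquad
\|(\kappa_p^1)^{(n)}\|_1\le C\delta^{1+p-n}\quad(1+p<n\le4).
\end{equation}
Consequently, for smooth $f$ and $1+\beta<n\le4$,
\begin{equation}\label{eq:conv}
\|(\kappa_\beta*f)^{(n)}\|_1\le C\big(\delta^{1+\beta}\|f^{(n)}\|_1+\delta^{1+\beta-n}\|f\|_1\big).
\end{equation}
We also use that $\|g''\|_1\le C\|g'''\|_1\le C\|g^{(4)}\|_1$ for smooth periodic $g$.

\medskip
a) Put $D_0=\kappa_\alpha^0*\mu$ and $D_1=\kappa_\alpha^1*\mu$. Comparing $D_1'$ with its central difference quotient of step $\delta$ gives
\[
\|D_1'\|_1\le C\big(\delta^{-1}\|D_1\|_1+\delta^2\|D_1'''\|_1\big).
\]
By Eq.~\eqref{eq:split}, each of $\|D_0'\|_1$, $\delta^{-1}\|D_0\|_1$ and $\delta^2\|D_1'''\|_1$ is at most $C\delta^\alpha\|\mu\|$. Since $D=D_0+D_1$, the claim follows.

\medskip
b) Let $\eta$ be a standard mollifier at scale $\delta$. Then $\|\mu-\mu*\eta\|_{\BL}\le C\delta\|\mu\|$. By Eq.~\eqref{eq:inv}, $\mu*\eta=c_\alpha Pg$ with $g=\kappa_\beta*D*\eta$. One integration by parts in the fourth-order term yields
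\[
\|\mu*\eta\|_{\BL}\le C(\|g'''\|_1+\|g\|_1)\le C(\|g'''\|_1+\|D\|_1).
\]
Eq.~\eqref{eq:conv} with $n=3$ and $f=D*\eta$ gives $\|g'''\|_1\le C\delta^{-\alpha}\|D\|_1$. If $\alpha>1$, we may take $n=2$ and $f=D'*\eta$, which gives $\|g'''\|_1\le C\delta^{1-\alpha}\|D'\|_1$.

\medskip
c) We have $\|b_J\|_1\le C\delta$ and $\|b_J^{(4)}\|_1\le C\delta^{-3}$. Eqs.~\eqref{eq:inv} and \eqref{eq:conv} with $n=4$ give $\|T^{-1}b_J\|_1\le C\delta^{\beta-2}=C\delta^{-\alpha}$.

\medskip
d) Let $f=\delta^2\kappa_\alpha*b_J''$. This function has mean zero, and
\[
\|f'\|_\infty\le\delta^2\|(\kappa_\alpha^0)'\|_1\|b_J''\|_\infty+\delta^2\|(\kappa_\alpha^1)'''\|_1\|b_J\|_\infty\le C\delta^\alpha .
\]
So $|\int f\,d\mu|\le C\delta^\alpha\|\mu\|_{\BL}$. On the other hand,
\[
\int f\,d\mu=\delta^2\int_\T Db_J''=-\delta^{1+\alpha}\int_\R(b')^2 .
\]
Comparing the two proves the claim.\qed

\section*{Appendix B: Proofs of Lemmas~\ref{le:exp} and \ref{le:up}}

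For an irrational spiral, fix a real linear isomorphism $u\mapsto\hat u$ of $\R^2$ onto $\C$ such that $\widehat{Au}=\lambda\hat u$, where $\lambda=\rho e^{\ii\theta}$. Call $\arg\hat u$ the \emph{phase} of $u$, and let $\varphi_i$ be the phase of $e_i$. Then $A^he_i$ has phase $\varphi_i+h\theta$ and length of order $\rho^h$. The phase modulo $\pi$ and the angle $x$ are related by a fixed diffeomorphism of $\T$.

\subsection*{Proof of Lemma~\ref{le:exp}}

Fix $h$ and put $r=\rho^h$, $v=w_h/r$, $\xi=s_k/r$ and $y=\langle v,s\rangle$. Then $|v|,|y|\le C$, and
\[
D(e_k)-D(e_k-w_h)-L_i(w_h)=r^\alpha\int\big(|\xi|^\alpha-|\xi-y|^\alpha-\ell\big)\,\mu(ds),
\]
where $\ell=0$ for $\alpha<1$, $\ell=|s_k|v_k$ for $\alpha=1$, and $\ell=\alpha\xi\sg{\alpha-1}y$ for $\alpha>1$. Below, $\sigma>0$ is a small number depending only on $\alpha$.

If $|\xi|\le1$, then $s$ is within distance $2|\xi|$ of $e_i$ or $-e_i$. So the integrand equals $-|v_i|^\alpha+O(|\xi|^\sigma)$.

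If $|\xi|>1$, we use that $(1-|1-a|^\alpha-\alpha a)/a^2$ is bounded on $\R\setminus\{0\}$. With $a=y/\xi$ this gives
\[
|\xi|^\alpha-|\xi-y|^\alpha=\alpha\xi\sg{\alpha-1}y+O(|\xi|^{\alpha-2}).
\]
The first term on the right equals $\ell$ for $\alpha>1$, is $O(|\xi|^{\alpha-1})$ for $\alpha<1$, and equals $\ell+\operatorname{sign}(s_k)s_iv_i$ for $\alpha=1$.

The expansion therefore holds with
\[
f_h(u)=\mu\{|s_k|\le\rho^h\}\,|u_i|^\alpha-\mathbf 1_{\{\alpha=1\}}\,u_i\int_{|s_k|>\rho^h}\operatorname{sign}(s_k)s_i\,\mu(ds)
\]
and
\[
|\varepsilon_h|\le C\int_{s_k\ne0}\min\Big(\frac{|s_k|}{\rho^h},\frac{\rho^h}{|s_k|}\Big)^\sigma|\mu|(ds).
\]
The sum over $h$ of the last integrand is bounded uniformly in $s$, by comparison with two geometric series. Also $\|f_{h+1}-f_h\|\le C|\mu|\{\rho^{h+1}<|s_k|\le\rho^h\}$, and these sets are disjoint.\qed

\subsection*{Proof of Lemma~\ref{le:up}a)}

By Eq.~\eqref{eq:equiv}, $\|\mu\|\le C$. For a function $F$ on $\R^2$, let $\tilde F(\varphi)$ be its value at the vector $u$ with $\hat u=e^{\ii\varphi}$. Integrals and variations in $\varphi$ are taken over $\R/2\pi\Z$. Put $K=\|D\|_1+\|D'\|_1$. Then $\|\tilde D\|_1\asymp\|D\|_1$ and $\|\tilde D\|_\infty+\|\tilde D'\|_1\le CK$.

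\medskip\noindent
\emph{Step 1: the linear term.} Let $\{i,k\}=\{1,2\}$. Negative lags correspond to $i=1$ and positive lags to $i=2$. By Eq.~\eqref{eq:cd} and Lemma~\ref{le:exp},
\[
(D+L_i-f_h)(w_h)=-\rho^{\alpha h}\varepsilon_h,\qquad n\le h\le n+H .
\]
If $\alpha>1$, this gives $|L_i(w_h)|\le C\rho^{\alpha h}$ for these $h$. Two consecutive vectors $\rho^{-h}w_h$ have lengths of order one and phases that differ by $\theta$. Using the last two lags, we see that the linear form $L_i$ has norm at most $C\rho^{(\alpha-1)(n+H)}$. Hence $\sum_{h\le n+H}\rho^{-\alpha h}|L_i(w_h)|\le C$.

Put $g_i=L_i$ if $\alpha=1$, and $g_i=0$ otherwise. In all cases $g_i$ is an odd element of $V_k$, and
\begin{equation}\label{eq:l1}
\sum_{h=n}^{n+H}\big|(\tilde D+\tilde g_i-\tilde f_h)(\varphi_i+h\theta)\big|\le C .
\end{equation}

\noindent
\emph{Step 2: distance from $V_i$ on short windows.} Let $[F]_\varphi=\sum_{j=0}^{m-1}|\tilde F(\varphi+j\theta)|$. The unit ball of $V_1\oplus V_2$ is equicontinuous, and the multiples of $\theta$ are dense modulo $2\pi$. So we can fix $m$ such that
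\begin{equation}\label{eq:norm}
\|f\|\le C[f]_\varphi\qquad\text{for all } f\in V_1\oplus V_2\text{ and all }\varphi .
\end{equation}
Define
\[
G_i(\varphi)=\min_{f\in V_i}\,[D+g_i-f]_\varphi .
\]
Take $f=f_h$ at $\varphi=\varphi_i+h\theta$. Eq.~\eqref{eq:l1} and the bound on $\sum\|f_{h+1}-f_h\|$ give
\begin{equation}\label{eq:sumG}
\sum_{h=n}^{n+H-m+1}G_i(\varphi_i+h\theta)\le C .
\end{equation}
By Eq.~\eqref{eq:norm}, every minimizer has norm at most $CK$. The functions $\varphi\mapsto[D+g_i-f]_\varphi$ with $\|f\|\le CK$ are absolutely continuous, and their derivatives are dominated by a single function with integral at most $CK$. Hence their minimum has total variation $\operatorname{Var}G_i\le CK$.

\medskip\noindent
\emph{Step 3: from the orbit to the circle.} We use the argument behind Koksma's inequality \cite{KN}. Let $p/q$ be the convergent with $q=q(H/4)$. For any $\varphi$, the points $\varphi+j\theta$, $0\le j<2q$, lie within $2\pi/q$ of the points $\varphi+j\pi p/q$. The latter cover a regular grid of $2q$ points once, or a regular grid of $q$ points twice. So the circle splits into $2q$ arcs of length $\pi/q$, each within distance $C/q$ of its own point $\varphi+j\theta$. The $C/q$-neighborhoods of these arcs have bounded overlap, whence
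\[
\int G_i\le\frac\pi q\sum_{j=0}^{2q-1}G_i(\varphi+j\theta)+\frac Cq\operatorname{Var}G_i .
\]
For $H\ge2m$, the sum in Eq.~\eqref{eq:sumG} contains at least $H/(8q)$ disjoint blocks of $2q$ consecutive terms. One of these blocks has sum at most $Cq/H$. Therefore
\begin{equation}\label{eq:intG}
\int G_i\le C\Big(\frac1H+\frac Kq\Big),\qquad i=1,2 .
\end{equation}

\noindent
\emph{Step 4: combining the two directions of time.} Fix $\varphi$ and let $f^{(1)}\in V_1$ and $f^{(2)}\in V_2$ be minimizers. By the triangle inequality,
\[
\big[(g_1+f^{(2)})-(g_2+f^{(1)})\big]_\varphi\le G_1(\varphi)+G_2(\varphi).
\]
Here $g_1+f^{(2)}\in V_2$ and $g_2+f^{(1)}\in V_1$. The sum is direct, so Eq.~\eqref{eq:norm} gives $\|g_2+f^{(1)}\|\le C(G_1+G_2)(\varphi)$. Writing $D+g_1+g_2=(D+g_1-f^{(1)})+(g_2+f^{(1)})$, we obtain
\[
|\tilde D+\tilde g_1+\tilde g_2|(\varphi)\le C(G_1+G_2)(\varphi).
\]
The even part of $D+g_1+g_2$ is $D$, and taking the even part does not increase the $L^1$ norm. So Eq.~\eqref{eq:intG} and Lemma~\ref{le:T}a) give, for all $\delta\in(0,1]$,
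\[
\|D\|_1\le\frac CH+\frac{C_1}q\big(\delta^{-1}\|D\|_1+\delta^\alpha\big).
\]
For large $H$ we may take $\delta=2C_1/q$. Moving the term $\frac12\|D\|_1$ to the left finishes the proof.\qed

\subsection*{Proof of Lemma~\ref{le:up}b)}

Again $\|\mu\|\le C$. By Eq.~\eqref{eq:cv1}, $\nabla D(e_2)$ is orthogonal to $e_1$ and $Ae_1$, so it vanishes. Euler's identity then gives $D(\pi/2)=D(e_2)=0$. By Eq.~\eqref{eq:cv2}, the function
\[
Q(x)=\partial_1D(\cos x,\sin x)=\alpha D(x)\cos x-D'(x)\sin x
\]
vanishes in the directions of $A^he_2$, $0\le h\le H$. With $q=q(H)$, the first $q$ phases lie within $\pi/q$ of the respective points of a regular grid of $q$ points modulo $\pi$. So these zeros cut the real line into intervals of length at most $\delta=C/q$. For large $H$ we have $\delta<1/2$.

Parametrize the circle by $s=\pm(\sin\psi,-\cos\psi)$. Then
\[
Q(x)=\alpha\int\sin\psi\;k_\psi(x)\,\mu(d\psi),\qquad k_\psi(x)=(\sin(\psi-x))\sg{\alpha-1}.
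\]
The piecewise linear interpolant of $Q$ at the zeros is zero. We may therefore subtract from $k_\psi$ its own interpolant. The function $k_\psi$ is H\"older continuous with exponent $\alpha-1$, and $|k_\psi''(x)|\le C|\sin(\psi-x)|^{\alpha-3}$. Use the first fact when $|\sin(\psi-x)|<2\delta$ and the second otherwise. This gives
\[
|Q(x)|\le C\delta^2\int|\sin\psi|\,\big(\delta+|\sin(\psi-x)|\big)^{\alpha-3}\,|\mu|(d\psi).
\]
With $a=|\sin\psi|$ we have
\[
\int_0^\pi\frac a{\delta+\sin x}\big(\delta+|\sin(\psi-x)|\big)^{\alpha-3}dx\le C\delta^{\alpha-2}.
\]
Indeed, where $\sin x\ge a/2$ the fraction is at most $2$. Elsewhere $|\sin(\psi-x)|\ge a/2$, and the contribution is at most $C(\delta+a)^{\alpha-2}\log(2+a/\delta)\le C\delta^{\alpha-2}$. It follows that
\[
\int_\delta^{\pi-\delta}\frac{|Q(x)|}{\sin x}\,dx\le C\delta^\alpha .
\]
Since $(D/\sin^\alpha x)'=-Q/\sin^{\alpha+1}x$ and $D(\pi/2)=0$, we have, for $0<x<\pi$,
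\[
D'(x)=\alpha\sin^{\alpha-1}x\,\cos x\int_x^{\pi/2}\frac{Q(y)}{\sin^{\alpha+1}y}\,dy-\frac{Q(x)}{\sin x}.
\]
Fubini's theorem on each side of $\pi/2$ now gives
\[
\int_\delta^{\pi-\delta}|D'|\le2\int_\delta^{\pi-\delta}\frac{|Q(x)|}{\sin x}\,dx\le C\delta^\alpha .
\]
In particular $|D'|\le C\delta^{\alpha-1}$ at some point of $[\delta,2\delta]$. The function $D'$ is H\"older continuous with exponent $\alpha-1$ and constant $C\|\mu\|$, so $|D'|\le C\delta^{\alpha-1}$ on $[-\delta,\delta]$. Thus $\|D'\|_1\le C\delta^\alpha$. Finally $\|D\|_1\le\pi\|D'\|_1$, because $D$ has a zero.\qed

\section*{Appendix C: Proofs of Lemmas~\ref{le:low} and \ref{le:cone}}

\subsection*{Proof of Lemma~\ref{le:low}}

We keep the notation $\hat u,\lambda,\varphi_i$ of Appendix B and put $W=\{A^he_i:0\le h\le H,\ i=1,2\}$. In this proof $w_l$ denotes the $l$-th coordinate of $w$. It is enough to construct $D=T\mu$ such that $\|\mu\|\le C$, the norm $\|\mu\|_{\BL}$ has the required lower bound, and the relevant expressions of Lemma~\ref{le:form} vanish for $D$ and all $w\in W$. By Eq.~\eqref{eq:equiv}, we can then take for $\Gamma,\Gamma'$ the positive and negative parts of $c(\mu-\Theta_\#\mu)$.

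\medskip
a) Let $p/q$ be the convergent with $q=q(8H)$. Then $|\theta/\pi-p/q|<1/(8Hq)$. So, modulo $\pi$, the phases of $W$ lie within $\pi/(8q)$ of the $2q$ points $\varphi_i+j\pi/q$. They are thus covered by $2q$ arcs of total length $\pi/2$. Since $e_k-A^he_i\to e_k$, the phases of $e_1,e_2$ and of all nonzero $e_k-A^he_i$ are covered by a bounded number of arcs of total length $\pi/4$. The uncovered set has length at least $\pi/4$ and at most $2q+C$ components. Hence some arc $J$ of directions, of radius $\delta=c/q$, avoids all these vectors. The function $D=\delta^\alpha b_J$ has the required properties by Lemma~\ref{le:T}c) and d).

\medskip
b) Let $\delta=H^{-1/(1+\alpha)}$. We will arrange that
\begin{equation}\label{eq:goal}
D(e_k)=0\quad\text{and}\quad D(e_k-w)=D(w)\qquad(w\in W,\ k=1,2).
\end{equation}
We start from a bump of width $\delta$ and height $\delta^\alpha$, which affects about $H\delta$ lags. Each affected lag is then repaired by two very narrow bumps near the axes, at a cost of order $\delta^\alpha$ in total variation. Steps 1--3 ensure that the repairs disturb no other lag.

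\medskip\noindent
\emph{Step 1: the nonzero numbers $|w_l|/|w|$, for $w\in W$ and $l=1,2$, meet only $O(\log H)$ dyadic intervals.} Fix $i$ and $l$. For $w=A^he_i$, the number $|w_l|/|w|$ is comparable to the distance in $\T$ from $\varphi_i+h\theta$ to $\varphi_{3-l}$. By the three gap theorem \cite{Sos}, the points $\varphi_i+h\theta$, $0\le h\le H$, cut $\T$ into arcs of at most three different lengths. So a nonzero distance is a sum of at most $H+1$ terms taken from a fixed list of five numbers. These are the three lengths and the distances from $\varphi_{3-l}$ to the nearest point on either side. The sum lies in $[a,(H+1)a]$, where $a$ is its largest term. This proves the claim.

\medskip\noindent
\emph{Step 2: separating the coordinates.} Let $I_0=[\pi/6,\pi/3]\subset\T$. A vector $w$ with direction in $I_0$ has $|w|/2\le|w_l|\le|w|$ for $l=1,2$. We claim that there are a constant $\varepsilon\in(0,1/4)$ and a set $I_1\subset I_0$, made of $O(\log H)$ arcs of total length at least $\pi/12$, such that every $w\in W$ with direction in $I_1$ satisfies
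\begin{equation}\label{eq:sep}
|w'_l-w_l|\ge\varepsilon|w|\qquad(w'\in W\setminus\{w\},\ l=1,2).
\end{equation}

Suppose that $w\in W$ has direction in $I_0$ and that Eq.~\eqref{eq:sep} fails for some $w',l$. Then $|w|/4\le|w'_l|\le2|w|$. So $\zeta=\hat w'/\hat w$ satisfies $|\zeta|\asymp|w'|/|w'_l|\ge1$, with constants independent of $\varepsilon$. Moreover, $\zeta$ lies in the fixed set
\[
\mathcal Z=\{\lambda^j\hat e_i/\hat e_k:\ j\in\Z,\ i,k=1,2\}\setminus\{1\},
\]
which has a bounded number of elements in each dyadic annulus. By Step 1, $\zeta$ belongs to a set $\mathcal Z_H\subset\mathcal Z\cap\{|\zeta|\ge c\}$ with $O(\log H)$ elements. The sum of $|\zeta-1|^{-1}$ over $\mathcal Z\cap\{|\zeta|\ge c\}$ is finite and does not depend on $H$.

Write $u_l=\operatorname{Im}(z_l\hat u)$ with a fixed $z_l\ne0$. The failure of Eq.~\eqref{eq:sep} means that $|\operatorname{Im}(z_l(\zeta-1)\hat w)|<\varepsilon|w|$. For given $\zeta$ and $l$, this confines the direction of $w$ to one arc of length at most $C\varepsilon/|\zeta-1|$. There are $O(\log H)$ such arcs, and their total length is at most $C\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon\le\pi/12$, and remove these arcs from $I_0$ to obtain $I_1$.

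\medskip\noindent
\emph{Step 3: choosing the arcs.} Let $r_1>0$ be a constant that is sufficiently small in terms of $\varepsilon$. If $|w|<r_1$ and $l=3-k$, then the angle from $e_k$ to $e_k-w$, with an orientation depending only on $k$, equals
\begin{equation}\label{eq:angle}
\arctan\frac{w_l}{1-w_k}=w_l\,(1+O(r_1)).
\end{equation}
Let $\mathcal F$ be the set of directions of the nonzero vectors $e_k-A^he_i$ with $|A^he_i|\ge r_1$. It is finite and independent of $H$. Choose $r_0\in(0,r_1)$ so that no element of $\mathcal F$, other than the axes themselves, lies within distance $3r_0$ of an axis.

Call $w\in W$ \emph{exceptional} if $|w|\ge r_0$, or if $|w'_l|/|w'|\in[|w|/4,2|w|]$ for some $w'\in W$ and some $l$. Each dyadic interval contains the lengths of a bounded number of vectors of $W$. So, by Step 1, there are $O(\log H)$ exceptional vectors.

Since $\log H=o(1/\delta)$, for large $H$ the set $I_1$ contains at least $c/\delta$ disjoint arcs of radius $\delta$ that avoid $\mathcal F$ and the directions of all exceptional vectors. One of them, say $J$, contains the directions of at most $CH\delta$ vectors of $W$. Let $W_J$ be the set of these vectors. The arc $J$ contains no axis. By Eq.~\eqref{eq:angle} and the definition of $\mathcal F$, it contains the direction of no vector $e_k-w'$ with $w'\in W$.

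For $w\in W_J$ and $k=1,2$, let $J(w,k)$ be the arc of radius $\varepsilon|w|/4$ centered at the direction of $e_k-w$. By Eq.~\eqref{eq:angle}, every $u$ with direction in this arc satisfies $|u_l|/|u|\in[|w|/4,2|w|]$, where $l=3-k$. As $w$ is not exceptional, $J(w,k)$ avoids the axes, the sets $I_0$ and $\mathcal F$, and all directions of $W$.

The arc $J(w,k)$ also avoids the direction of $e_{k'}-w'$ whenever $w'\in W$ and $(w',k')\ne(w,k)$. If $|w'|\ge r_1$, that direction is in $\mathcal F$. If $|w'|<r_1$ and $k'\ne k$, it is near the other axis. In the remaining case, by Eqs.~\eqref{eq:sep} and \eqref{eq:angle}, its distance from the center of $J(w,k)$ is at least
\[
|w'_l-w_l|-Cr_1(|w'_l|+|w_l|)\ge(1-Cr_1)\varepsilon|w|-2Cr_1|w|\ge\varepsilon|w|/2 .
\]

\noindent
\emph{Step 4: the construction.} Put $B=\delta^\alpha b_J$ and
\[
D=B+\sum_{w\in W_J}\sum_{k=1}^2\frac{B(w)}{|e_k-w|^\alpha}\;b_{J(w,k)} .
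\]
By Step 3, $D(e_k)=0$ and $D(w)=B(w)$ for all $w\in W$. Also $D(e_k-w)=B(w)$ for $w\in W_J$, while $D(e_k-w)=0=B(w)$ for $w\in W\setminus W_J$. This is Eq.~\eqref{eq:goal}. Since $0\le B(w)\le\delta^\alpha|w|^\alpha$, Lemma~\ref{le:T}c) shows that $D=T\mu$ with
\[
\|\mu\|\le C+C\sum_{w\in W_J}B(w)|w|^{-\alpha}\le C+CH\delta^{1+\alpha}\le C .
\]
Finally $D=B$ on $J$, so $\|\mu\|_{\BL}\ge c\delta$ by Lemma~\ref{le:T}d).\qed

\subsection*{Proof of Lemma~\ref{le:cone}}

There are countably many listed vectors. It therefore suffices to show that their limit directions form a null set, because the closure of the set of their directions is then a null set too. The vectors $e_k-A^he_i$ converge to $e_k$. If $A^he_i$ is not eventually zero, the Jordan decomposition gives
\[
A^he_i=h^mr^h\Big(\sum_j\omega_j^hv_j+o(1)\Big).
\]
Here $m\ge0$, $r>0$, the $\omega_j$ are distinct numbers of modulus one, and the $v_j\in\C^d$ are linearly independent. The terms with non-real $\omega_j$ form $p\le d/2$ conjugate pairs.

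Replace the factors $\omega_j^h$ in each pair by arbitrary conjugate numbers of modulus one, and the real factors by arbitrary signs. The resulting sums never vanish. Hence the limit directions lie in finitely many smooth images of a $p$-dimensional torus. These images are null if $p<d-1$. The only other possibility is $d=2$ and $p=1$. Since $\Theta$ is not an irrational spiral, the argument of its eigenvalues is then a rational multiple of $\pi$, and the vectors $A^he_i$ have only finitely many directions.\qed

\end{document}
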